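# Sum-Min Diversification and Semi-metric Spaces: The Approximation Threshold Is 2α

Claude

*Autonomous unpublished manuscript*

**Abstract.** In web search, summarization and facility location, a small set of results is most useful when none of its members nearly repeats another. The sum-min (remote-pseudoforest) objective measures this by adding up the distance from each selected item to its nearest selected neighbor. For selecting $p$ points of a metric space, the best known approximation ratio is 8, against a lower bound of 2. We close this gap with a deterministic $(2+\varepsilon)$-approximation. When the triangle inequality is relaxed by a parameter $\alpha\ge1$, the ratio is $(2+\varepsilon)\alpha$, and every constant ratio below $2\alpha$ is NP-hard to achieve. An additive quality score can be included with no loss on that part of the objective.

## Introduction

A user who searches for "Mercury" may want the planet, the element or the singer, and a good page of results serves all three without repeating itself. Two classical measures of diversity are the sum of all pairwise distances (max-sum) and the smallest pairwise distance (max-min). The first can be large for a set full of near-duplicates, while the second is ruined by one close pair. The sum-min measure lies between them: each result contributes its distance to the closest other result.

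Max-sum and max-min both have 2-approximations in metric spaces [9, 13]. Sum-min has been harder, since adding a point can decrease it. Chandra and Halldórsson [6] gave a logarithmic approximation. Bhaskara, Ghadiri, Mirrokni and Svensson [4] obtained a randomized 8-approximation by rounding a linear program, also under a matroid constraint. Mahabadi and Narayanan [11] gave another constant-factor algorithm, and 8 is still the ratio quoted in recent work [12]. The known hardness factor is 2 [4, 6]. This leaves the following question.

> What is the best approximation ratio achievable in polynomial time for sum-min diversification under a cardinality constraint?

We show that the threshold is 2. More generally, it is $2\alpha$ for a semi-metric, that is, a symmetric non-negative distance with $d(u,u)=0$ and $d(u,v)\le\alpha(d(u,w)+d(w,v))$.

We take the semi-metric setting from the analysis by Abbasi Zadeh and Ghadiri [1] of the max-sum greedy algorithm of Borodin, Lee and Ye [5]. Their key lemma applies the relaxed inequality once, to two points of a solution and an arbitrary third point, and then sums over the third points. Our Lemma 1 is similar, with a *weighted* sum, whose weights are prices chosen by the algorithm. This step costs $2\alpha$. The rest of the proof uses no triangle inequality and loses almost nothing.

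Several other ingredients have earlier sources. For $\alpha=1$, the disjoint balls of Lemma 1 underlie the linear program of [4]. Setting prices in one order and selecting in the reverse order is the local-ratio method for independent sets [2, 3, 8, 14]. The multiplier for the cardinality constraint follows Jain and Vazirani [10]. Keeping two executions that agree on more and more stages, with sizes on opposite sides of the target, is an idea from the $k$-median algorithm of Cohen-Addad et al. [7]. We show that for balls, making two executions agree on a stage costs only a constant times the radius at that stage. These costs form a geometric series, so the required cardinality can be met exactly.

## Problem 1. Sum-Min Diversification

Let $U$ be a set of $n$ points with a semi-metric $d$ of parameter $\alpha\ge1$, and let $f(u)\ge0$ be the quality of $u$. All input numbers are rational. For $S\subseteq U$ with $|S|\ge2$, write

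$$\delta(u,S)=\min_{v\in S-u}d(u,v),\qquad \mathrm{sm}(S)=\sum_{u\in S}\delta(u,S),\qquad f(S)=\sum_{u\in S}f(u).$$

We look for a set $S\subseteq U$ that

$$\text{maximizes }\ \phi(S)=f(S)+\mathrm{sm}(S)\qquad\text{subject to }\ |S|=p,$$

where $2\le p\le n$ is part of the input. A trade-off parameter can be absorbed into $d$, and $f=0$ gives the remote-pseudoforest problem. Define the ball

$$B(u,r)=\{u\}\cup\{w: d(u,w)<r\}.$$

Algorithm 1 guesses the points with the largest contributions. It passes the remaining instance to Algorithm 2, which is described under Problem 2.

**Algorithm 1: Sum-min algorithm**

*Input:* $U,d,f,p,\alpha$ and $0<\varepsilon\le1$. *Output:* a set of $p$ points.

1. Set $q=\lceil 3+6/\varepsilon\rceil$ and $t=11q^3$. If $p\le t$, return an optimal set by enumeration.
2. For every $T\subseteq U$ with $|T|=t$, and every choice of radii $a_u\in\{d(u,v)/(2\alpha):v\ne u\}$ for $u\in T$:
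   - Set $V=U\setminus\bigcup_{u\in T}B(u,a_u)$, $R=\min_{u\in T}a_u$ and $k=p-t$. Skip this choice if $|V|<k$.
   - If $R=0$, take $k$ points of $V$ of largest quality. Otherwise take the $k$ points returned by Algorithm 2 on $(V,d,f,k,R,q)$.
   - Record the union of these points with $T$.
3. Return a recorded set with the largest value of $\phi$.

**Lemma 1.** *Let $X\subseteq U$ with $|X|\ge2$, and let $a_u=\delta(u,X)/(2\alpha)$. The balls $B(u,a_u)$, $u\in X$, are pairwise disjoint. In particular, under any non-negative weighting of $U$, their weights add up to at most the weight of $U$.*

*Proof.* Suppose that $w$ lies in the balls of two distinct points $u,v\in X$. If $w=u$, then $d(u,v)<a_v\le d(u,v)$, which is impossible. The case $w=v$ is symmetric. Otherwise

$$d(u,v)\le\alpha\,(d(u,w)+d(w,v))<\alpha(a_u+a_v)\le d(u,v),$$

which is again impossible. ∎

**Theorem 1.** *Algorithm 1 runs in time $n^{O(1/\varepsilon^3)}$ times a polynomial in the input length. Its output $S$ satisfies*

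$$\phi(S)\ \ge\ f(O)+\frac{\mathrm{sm}(O)}{(2+\varepsilon)\alpha}$$

*for every set $O$ of $p$ points.*

*Proof.* Step 2 makes at most $n^{2t}$ choices, so the running time follows from Theorem 3 below. The inequality is clear if $p\le t$, so assume $p>t$.

Let $a_u=\delta(u,O)/(2\alpha)$ for $u\in O$, and let $A=\sum_{u\in O}a_u=\mathrm{sm}(O)/(2\alpha)$. Consider the iteration in which $T$ consists of $t$ points of $O$ with the largest values $a_u$, and these values are the chosen radii. Then $R\le A/t$.

By Lemma 1, the $k$ points of $O\setminus T$ lie in $V$. Their balls are disjoint and have radii at most $R$. By Theorem 3, the algorithm finds a set $S'\subseteq V$ of $k$ points with radii $r_u\in[0,R]$ such that $d(u,v)\ge r_u$ for distinct $u,v\in S'$, and

$$f(S')+\sum_{u\in S'}r_u\ \ge\ f(O\setminus T)+\Big(1-\frac2q\Big)\sum_{u\in O\setminus T}a_u-11q^2R.$$

When $R=0$, the same statement holds with all radii equal to zero.

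For $u\in T$, every other point of $T\cup S'$ is outside $B(u,a_u)$, so $\delta(u,T\cup S')\ge a_u$. For $v\in S'$ and $u\in T$ we have $d(u,v)\ge a_u\ge R\ge r_v$, so $\delta(v,T\cup S')\ge r_v$. Since $11q^2R\le A/q$, we obtain

$$\phi(T\cup S')\ \ge\ f(O)+\Big(1-\frac3q\Big)A.$$

The choice of $q$ gives $2/(1-3/q)\le2+\varepsilon$, and the theorem follows. ∎

The matching lower bound is the standard reduction from independent set, included here to cover every $\alpha$.

**Theorem 2.** *For every fixed rational $\alpha\ge1$ and every constant $1\le\rho<2\alpha$, it is NP-hard to approximate Problem 1 within $\rho$, even when $f=0$.*

*Proof.* For every constant $\eta>0$, given a graph and an integer $p$, it is NP-hard to distinguish whether the graph has an independent set of size $p$ or all its independent sets have size at most $\eta p$ [15].

Give adjacent vertices distance $1$, and distinct non-adjacent vertices distance $2\alpha$. This is a semi-metric with parameter $\alpha$. In the first case the optimum is $2\alpha p$. In any set $S$, the points with $\delta(u,S)=2\alpha$ form an independent set. Hence in the second case the optimum is at most $p+2\alpha\eta p$. Choose $\eta$ so that $2\alpha/(1+2\alpha\eta)>\rho$. ∎

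## Problem 2. Separated Balls

Let $V$ be a set of $N$ points with qualities $f\ge0$ and a symmetric non-negative distance $d$. No triangle inequality is assumed, and balls are taken inside $V$. Given $R>0$ and $1\le k\le N$, we look for a set $S\subseteq V$ with radii $r_u\in[0,R]$ that

$$\text{maximizes }\ f(S)+\sum_{u\in S}r_u$$

$$\text{subject to }\ |S|=k\ \text{ and }\ d(u,v)\ge r_u\text{ for all distinct }u,v\in S.$$

Our balls may overlap, provided that none contains the center of another. We compare them only with families of *disjoint* balls. We begin with the notation for the algorithm, fixing an integer $q\ge2$.

**Items.** Let $m$ be the least positive integer with $(1-1/q)^{m-1}\le1/N$. Put $R_j=R(1-1/q)^j$ for $0\le j<m$, and $R_m=0$. Then $\sum_jR_j\le qR$.

An *item* is a pair $i=(u,j)$ with $u\in V$ and $0\le j\le m$. It has center $c(i)=u$, class $j$, radius $r(i)=R_j$ and ball $B(i)=B(u,R_j)$. Items of class $m$ are called *plain*, and $i^\circ$ is the plain item with center $c(i)$. Functions on items are extended to sets and multisets by summation.

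An item $i$ *covers* an item $x$ if the class of $x$ is at least that of $i$ and $c(x)\in B(i)$. Every item covers itself, and covering is symmetric within a class. A set of items is *independent* if no member covers another. The centers and radii of an independent set of $k$ items form a feasible solution of Problem 2.

**Weights and prices.** For a multiplier $\mu$, which may be negative, the *weight* of an item is

$$w(i)=f(c(i))+r(i)-\mu.$$

A plain item has *price* $\pi(i)=\max\{0,w(i)\}$. Every other item has price $0$ unless it receives a price in one of the stages below. The *pool* initially consists of the plain items with $w(i)\ge0$. The *residual* of an item $i$ of class $j<m$ is

$$\omega(i)=w(i)-\sum_{\substack{x\text{ of class}>j\\ c(x)\in B(i)}}\pi(x).$$

The sum includes $i^\circ$, so

$$\omega(i)\le w(i)-\pi(i^\circ)\le r(i).\tag{1}$$

**Marks.** Exceptions to the rules of the algorithm are recorded in a multiset $Z$ of non-plain items, called *marks*. Let

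$$\psi(i)=\sum_{z\in Z:\ c(z)\in B(i)}r(z).$$

A mark $z$ *excuses* itself and every item of larger class that it covers, except for $z^\circ$.

**Stages.** Each stage concerns the items of one class and outputs a set of them.

- First come the *pricing stages* $(j,h)$, for $j=m-1,\dots,0$ and, within each $j$, for $h=q-1,\dots,1$. An item $i$ of class $j$ is *allowed* if $\omega(i)\ge hR_j/q$ and no item output at an earlier stage of class $j$ covers it. It is *due* if it is allowed and $\omega(i)-\psi(i)>hR_j/q$. The output items receive price $hR_j/q$ and join the pool.
- Then come the *selection stages* $j=0,\dots,m$. An item of class $j$ is *allowed* if it is in the pool and no previously selected item covers it. It is *due* if it is allowed, has positive price and is not excused. The output items are *selected*.

A *run* with multiplier $\mu$ and marks $Z$ is a choice of outputs satisfying two conditions:

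- (R1) Each stage outputs an independent set of allowed items that covers all items due at that stage.
- (R2) Every mark has non-negative residual.

The *size* of a run is the number of selected items. We can always satisfy (R1) at a stage *greedily*, by taking a maximal independent set of allowed items. We will use the following facts.

- (F1) The selected items are independent. So are the pool items of any one class.
- (F2) Adding marks does not change which items are allowed, and does not make any new item due.
- (F3) If a mark $z$ has class $j$, no item covered by $z$ is due at a pricing stage of class $j$. If $z$ is in the pool, the same holds at selection stage $j$.

The first two are immediate from the definitions. For (F3), an item $i$ of class $j$ covered by $z$ has $\psi(i)\ge R_j\ge\omega(i)$, by symmetry and (1). At selection stage $j$, the only pool item of that class covered by $z$ is $z$ itself, which is excused.

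**Algorithm 2: Separated balls algorithm**

*Input:* $V,d,f,k,R,q$. *Output:* $k$ centers with radii.

1. Find a multiplier and two runs for it without marks, one of size at most $k$ and one of size at least $k$ (Lemma 3).
2. Make the runs agree stage by stage, adding at most five marks per stage, until a run of size $k$ is obtained (Lemma 5).
3. Return the centers and radii of its selected items.

**Theorem 3.** *Algorithm 2 runs in time polynomial in $q$ and the input length. Let $O\subseteq V$ be any set of $k$ points with radii $a_u\in[0,R]$ whose balls are pairwise disjoint. The algorithm returns a feasible solution of Problem 2 of value at least*

$$f(O)+\Big(1-\frac2q\Big)\sum_{u\in O}a_u-11q^2R.$$

The proof needs four lemmas. The first compares a run with a family of disjoint balls.

**Lemma 2.** *Let $I$ be the set selected by a run with marks $Z$, and let $J$ be a set of items with pairwise disjoint balls. Then*

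$$w(I)\ge w(J)-\frac{r(J)}q-2r(Z).$$

*Proof.* Let $\Pi$ be the total price of all items, and let $P(i)$ be the total price of the items covered by $i$. We first show that every item satisfies

$$P(i)+\psi(i)\ge w(i)-r(i)/q.\tag{2}$$

For a plain item this follows from $\pi(i)\ge w(i)$. Let $i$ have class $j<m$, and put $s=\omega(i)-\psi(i)$. It suffices to show that the items of class $j$ covered by $i$ have total price at least $s-R_j/q$.

This is trivial if $s\le R_j/q$. Otherwise, by (1), there is an $h\in\{1,\dots,q-1\}$ with

$$hR_j/q<s\le(h+1)R_j/q.$$

At stage $(j,h)$, either $i$ is covered by an earlier output of class $j$, or it is due and is covered by the current output. In both cases, by symmetry, $i$ covers an item of class $j$ with price at least $hR_j/q\ge s-R_j/q$. This proves (2).

Now place each price $\pi(x)$ at the point $c(x)$, and place $r(z)$ at $c(z)$ for each mark $z$. The left side of (2) is at most the amount placed in $B(i)$. Summing over the disjoint balls of $J$ gives

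$$\Pi+r(Z)\ge w(J)-r(J)/q.\tag{3}$$

Next we bound $\Pi$ from above. Every item of positive price is in the pool. By (R1) at its selection stage, it is covered by a selected item or is excused.

A selected plain item has $P(i)=w(i)$. For any other selected item, (F1) gives

$$P(i)=\pi(i)+w(i)-\omega(i)\le w(i).$$

A mark $z$ satisfies $\pi(z)\le\omega(z)$, by the pricing rule if it has received a price and by (R2) otherwise. Thus the items it excuses have total price

$$\pi(z)+w(z)-\omega(z)-\pi(z^\circ)\le w(z)-\pi(z^\circ)\le r(z).$$

Therefore $\Pi\le w(I)+r(Z)$. Together with (3), this proves the lemma. ∎

**Lemma 3.** *In polynomial time we can find one multiplier and two runs for it without marks, one of size at most $k$ and one of size at least $k$.*

*Proof.* At $\mu=R+\max_u f(u)$, no weight is positive. Hence the empty outputs form a run of size $0$.

At $\mu=-R$, every plain item has price at least $R$. An item whose ball has two or more points then has residual at most $r(i)-R\le0$, so it never enters the pool. In a run without marks, every plain item is therefore covered by a selected item with the same center. Such a run has size $N\ge k$.

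Let $D$ be a common denominator of all $f(u)$ and all $R_j/q$, and put $\gamma=1/(D\cdot N!)$. This number has polynomial bit length. Perform a binary search between the two multipliers above, on the multiples of $\gamma/2$, computing a greedy run at each value tested. Keep a run of size at least $k$ at the left end and a run of size at most $k$ at the right end.

After polynomially many steps, the ends differ by $\gamma/2$. One of them, $\mu^*$, is a multiple of $\gamma$. Call the other $\mu'$. We claim that the outputs of the run at $\mu'$ also form a run at $\mu^*$.

Hold these outputs fixed, so that the prices of non-plain items do not depend on $\mu$. The multiplier then enters the rules only through functions $g(\mu)$ of two kinds: $\omega(i)-hR_j/q$, and $w(i)$ for a plain item $i$. Being allowed requires $g\ge0$, and being due requires $g>0$.

Each $g$ is continuous and piecewise linear. Its breakpoints and intercepts are multiples of $1/D$, and its slopes are integers of absolute value at most $N$. So the zero of any non-constant piece is a multiple of $\gamma$. It follows that $g$ has constant sign on the open interval between consecutive multiples of $\gamma$ that contains $\mu'$.

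Since $\mu^*$ is an endpoint of this interval, $g(\mu')\ge0$ implies $g(\mu^*)\ge0$, and $g(\mu^*)>0$ implies $g(\mu')>0$. Thus every output item is still allowed at $\mu^*$, and every item due at $\mu^*$ was due at $\mu'$. This proves the claim. ∎

The next lemma moves between two outputs of one stage, one item at a time.

**Lemma 4.** *Fix the allowed and due items of a stage, and let $X,X'$ be two outputs satisfying (R1). In polynomial time we can find independent sets of allowed items $X=X_0,X_1,\dots,X_L=X'$ such that consecutive sets differ by adding or removing one item. Moreover, for each $\ell$ we can find a set $M_\ell$ of at most two allowed items such that $X_\ell\cup M_\ell$ covers all due items, with $M_0=M_L=\emptyset$.*

*Proof.* Start with $Y=X$. While $X'\not\subseteq Y$, choose $u\in X'\setminus Y$ and perform the following round.

1. While some $z\in Y$ covers $u$: remove $z$, and then, as long as some due item is not covered by $Y+u$, add one such item to $Y$.
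2. Add $u$ to $Y$.

Covering is symmetric within the class, so $Y$ stays independent. While the removal of $z$ is being repaired, $Y\cup\{u,z\}$ covers all due items. After the repair $Y+u$ covers them, and at the end of the round $Y$ does.

No item added in step 1 covers $u$, so a round has at most $N$ removals and $N$ additions. No item of $X'$ is ever removed, because $X'$ is independent. Hence there are at most $N$ rounds.

Finally, remove the items of $Y\setminus X'$ one at a time. During these steps $X'$ covers all due items. ∎

**Lemma 5.** *From the two runs of Lemma 3, we can compute in polynomial time a run of size exactly $k$ whose marks satisfy $r(Z)\le5q^2R$.*

*Proof.* We treat the stages in order. We maintain two runs with the same multiplier and the same marks $Z$. They agree on all stages already treated, and their sizes are at most $k$ and at least $k$, respectively. Each treated stage contributes at most five marks, all of its own class. If either size equals $k$, we stop.

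Consider a stage other than the last, and let $j<m$ be its class. Both runs have the same allowed and due items at this stage. Let $X$ be the output of the smaller run and $X'$ that of the larger. If $X=X'$, there is nothing to do. Otherwise apply Lemma 4.

*Finding two neighboring runs.* For $0<\ell<L$, form a run with marks $Z+M_\ell$, where $+$ denotes multiset union. It keeps the common earlier outputs, outputs $X_\ell$ at the current stage, and continues greedily. Condition (R1) holds by (F2) and (F3). Condition (R2) holds because the residuals of all marks, old and new, are determined by the common earlier stages, and an allowed non-plain item has positive residual. For $\ell=0$ and $\ell=L$, use the two given runs.

If one of these runs has size $k$, return it. Otherwise, for some $\ell$, run $\ell$ has size less than $k$ and run $\ell+1$ has size greater than $k$. Give both the marks $Z+M_\ell+M_{\ell+1}$. They remain runs, by (F2) and the same observation about residuals.

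*Making them agree.* Let $x$ be the item in which $X_\ell$ and $X_{\ell+1}$ differ. Add one further mark $x$ to both runs. In the run whose current output contains $x$, make the following changes.

- Delete $x$ from that output.
- If the current stage is a pricing stage, $x$ loses its price and leaves the pool. Delete it from the selected set as well, if it was selected.
- If $x$ was selected and $x^\circ$ is now due, add $x^\circ$ to the output of the last stage.

We check that the result is a run. Condition (R2) holds as before. Condition (R1) holds at earlier stages by (F2), and at the current stage by (F3). There are three kinds of later stages.

1. *Pricing stages of class $j$.* Residuals are unchanged, and the outputs remain allowed. Any newly allowed item is covered by $x$, so it is not due by (F3).

2. *Pricing stages of smaller classes.* If $c(x)\in B(i)$, then $\omega(i)$ increases by the deleted price, which is at most $r(x)$, while $\psi(i)$ increases by $r(x)$. Otherwise neither changes. So the outputs remain allowed, and no new item becomes due.

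3. *Selection stages.* The remaining outputs are still allowed. An item can become newly allowed only if $x$ was selected, and the item has larger class and is covered by $x$. All such items are now excused, except possibly $x^\circ$, which we selected if it was due.

The size of the modified run stays the same or decreases by one. Both size inequalities were strict, so the two sizes are still at most $k$ and at least $k$. The runs now agree on the current stage, and we have added at most five marks.

*The last stage.* If we reach selection stage $m$, the two runs differ only there. Distinct plain items never cover each other. Hence every set of allowed items containing the due items is a valid output, and some such set gives size exactly $k$. No marks are needed.

Each class $j<m$ has $q-1$ pricing stages and one selection stage. Therefore

$$r(Z)\le5q\sum_{j<m}R_j\le5q^2R.$$

There are $qm+1$ stages, and each needs polynomially many greedy completions. ∎

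We can now prove Theorem 3.

*Proof.* By Lemmas 3 and 5, the algorithm runs in polynomial time and selects a set $I$ of exactly $k$ items. By (F1), these items give a feasible solution. Let $S$ be the set of their centers.

For each $u\in O$, take the item with center $u$ and the largest radius not exceeding $a_u$. Call this set of items $J$. Its balls are pairwise disjoint. Each chosen radius is at least $(1-1/q)a_u$, unless $a_u<R_{m-1}\le R/N$. Thus

$$r(J)\ge\Big(1-\frac1q\Big)\sum_{u\in O}a_u-R.$$

Since $|I|=|J|=k$, the multiplier cancels in Lemma 2, and

$$\begin{aligned}
f(S)+r(I)&\ge f(O)+\Big(1-\frac1q\Big)r(J)-10q^2R\\
&\ge f(O)+\Big(1-\frac2q\Big)\sum_{u\in O}a_u-11q^2R.
\end{aligned}$$

∎

## Conclusion

Under a cardinality constraint, sum-min diversification in semi-metric spaces has approximation threshold $2\alpha$, unless P = NP. In metric spaces this lowers the ratio from 8 to $2+\varepsilon$. The variant that allows at most $p$ points has the same guarantee, by trying every size from 2 to $p$.

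The result does not decide whether the ratio $2\alpha$ itself is attainable, and it does not improve the bound of [4] for general matroids. Does the threshold remain $2\alpha$ under a matroid constraint, or when the quality function is monotone submodular?
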